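# Bayes or Overconfident: Generalized Rho-Posteriors under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\tilde\rho$-posterior of Khribch and Alquier (2026) is known to concentrate on a Hellinger ball around the data-generating distribution. We determine what it does inside that ball, for smooth models with concave log-likelihood and an arbitrary data distribution satisfying moment conditions. The answer depends on one number, the minimax value $v$ of the population contrast. If $v=0$, it has the same limit as the ordinary posterior and, barring ties and boundary effects, merges with a tempered posterior in total variation. If $v>0$, its highest-density regions have vanishing coverage for *every* parameter value, and the posteriors of two independent samples become mutually singular. In dimension one its width is then of order $1/n$. The number $v$ is also the limiting gap between the two variational objectives proposed for computation. In the Gaussian location model, $v=0$ whenever the data variance is below a sharp constant $\kappa\approx7.55$.

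## 1 Introduction and Motivation

### 1.1 Where Does a Robust Posterior Go?

A posterior distribution reports both a location and an uncertainty. Under misspecification, an oracle inequality constrains the first and says little about the second. Consider the model $\{\mathcal N(\theta,1)\}$ and observations from

$$P_\star=(1-\varepsilon)\,\mathcal N(0,1)+\varepsilon\,\mathcal N(M,1).$$

The ordinary posterior concentrates at the mean $\varepsilon M$, which can be arbitrarily large. A Hellinger oracle inequality confines a robust posterior to $|\theta|\lesssim\sqrt\varepsilon$, for small $\varepsilon$ and every $M$. This interval does not shrink with $n$. The inequality leaves open whether the posterior converges, to which point, and whether its spread reflects sampling variability.

### 1.2 Limit Theory for Misspecified Posteriors

For Bayes' rule these questions are settled. The posterior concentrates at the Kullback–Leibler projection of $P_\star$ (Berk, 1966) and is asymptotically Gaussian at scale $n^{-1/2}$ (Kleijn and van der Vaart, 2012). Generalized posteriors with a locally quadratic criterion behave similarly (Chernozhukov and Hong, 2003; Miller, 2021). Their credible sets may have the wrong coverage, but their width is wrong only by a constant factor.

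Several departures from this picture are known. A pseudo-true value on the boundary produces the scale $1/n$ (Bochkina and Green, 2014). Minimum distance estimators can have unstable variances away from the model (Donoho and Liu, 1988). Predictively oriented posteriors need not concentrate (McLatchie et al., 2025). Huggins and Miller (2024) proposed judging a misspecified posterior by the overlap of credible sets across independent datasets, a criterion that we adopt.

### 1.3 The Rho-Posterior Framework

The $\rho$-estimator minimizes the worst outcome of a family of bounded pairwise tests (Baraud, Birgé and Sart, 2017; Baraud and Birgé, 2018). Its Bayesian versions are the $\rho$-posterior (Baraud and Birgé, 2020), the T-posterior (Baraud, 2024; Baraud and Romon, 2026), and the $\tilde\rho$-posterior (Khribch and Alquier, 2026). The last takes a softmax over competitors and is approximated through a two-player game.

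In regular, *well-specified* models, the maximum likelihood estimator is asymptotically a $\rho$-estimator (Baraud, Birgé and Sart, 2017), and the $\rho$-posterior merges with the Bayes posterior (Baraud and Birgé, 2020). Maximum likelihood is also a $\rho$-estimator on convex sets of densities (Baraud and Birgé, 2018). Otherwise, to our knowledge, the theory under fixed misspecification consists of upper bounds on the risk.

### Our Contributions

We give a limit theory that does not require $P_\star$ to be close to the model. It separates two regimes.

If some parameter is beaten by no competitor at the population level, the $\tilde\rho$-posterior has the Bayes limit (Theorem 1). Otherwise its highest-density regions asymptotically cover no point, at any temperature proportional to $n$ (Theorem 2). Thus, whenever the method changes the limit of Bayes' rule, its credible regions fail. Theorem 2 holds in every dimension and assumes neither uniqueness nor nondegeneracy of any optimizer. The coverage failure extends to the $\rho$-posterior and the T-posterior.

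Theorem 3 gives the width and shape of the posterior in dimension one. Theorem 4 shows that, in the second regime, the unrestricted saddle-point problem has the opposite defect: its solution does not concentrate. Theorem 5 locates the transition in the Gaussian location model and computes the limits under distant contamination.

### Organization

Section 2 states the general results, and Section 3 treats the Gaussian location model. The longer proofs are in Appendix A.

### Setup and Notation

The observations $X_1,\dots,X_n$ are i.i.d. with distribution $P_\star$. The model has densities $p_\theta$, and we write $l_\theta=\log p_\theta$. Two assumptions hold throughout.

**Assumption 1 (Concave model).** The set $\Theta\subset\mathbb R^d$ is closed and convex, with nonempty interior. For each $x$, the map $\theta\mapsto l_\theta(x)$ is concave on $\Theta$, and finite and $C^2$ on a neighborhood of $\Theta$. If $\Theta$ is unbounded, this map tends to $-\infty$ as $|\theta|\to\infty$. The prior has a bounded, continuous, positive density $\pi$ on $\Theta$.

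**Assumption 2 (Data-generating distribution).** For every compact $K\subset\Theta$, the functions $\sup_{\theta\in K}|\nabla l_\theta|^2$ and $\sup_{\theta\in K}\|\nabla^2l_\theta\|$ are $P_\star$-integrable. The matrix $J(\theta)=-\mathbb E\nabla^2l_\theta(X)$ is positive definite for every $\theta$.

These conditions cover minimal canonical exponential families on compact convex sets interior to the natural parameter space, as soon as the sufficient statistic has finite variance under $P_\star$. They cover the Gaussian location model on all of $\mathbb R^d$. They also cover linear, logistic and Poisson regression with nondegenerate random design, on compact sets and under the stated moments.

**Contrasts.** With $\psi(x)=(\sqrt x-1)/(\sqrt x+1)$, put $\varphi(u)=\psi(e^u)=\tanh(u/4)$ and

$$R(\theta,\theta')=\mathbb E\,\varphi\big(l_{\theta'}(X)-l_\theta(X)\big),\qquad R^*(\theta)=\sup_{\theta'}R(\theta,\theta'),\qquad v=\inf_\theta R^*(\theta).$$

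The contrast $R$ is antisymmetric, so $v\ge0$. The empirical versions are $\hat R$, $\hat R^*$ and $\hat v$, and a $\rho$-estimator is a minimizer of $\hat R^*$. Let $\Theta_*=\operatorname{argmin}R^*$, and let $\mathcal A(\theta)=\operatorname{argmax}R(\theta,\cdot)$ be the set of *best competitors* of $\theta$. We call $\theta_0$ a *strict winner* if $R(\theta_0,\theta')<0$ for all $\theta'\ne\theta_0$.

**Posteriors.** For a deterministic temperature $\lambda=\lambda_n\to\infty$, the $\tilde\rho$-posterior has density

$$\hat\rho_\lambda(\theta)\propto\pi(\theta)e^{-\lambda\Lambda_\lambda(\theta)},\qquad \Lambda_\lambda(\theta)=\frac1\lambda\log\int e^{\lambda\hat R(\theta,\theta')}\pi(d\theta').$$

The usual choice is $\lambda=\tau n$. The *highest-density region* of level $1-\alpha$ is the smallest set $\{\hat\rho_\lambda\ge q\}$ of posterior mass at least $1-\alpha$. Total variation takes values in $[0,1]$, and $a_n\ll b_n$ means $a_n/b_n\to0$.

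## 2 Main Results

We begin with the case in which some parameter is unbeaten.

**Theorem 1 (The Bayes regime).** *Suppose $v=0$. Then $\Theta_*=\{\theta_0\}$, where $\theta_0$ is the Kullback–Leibler projection: $\mathbb E(l_\theta-l_{\theta_0})<0$ for all $\theta\neq\theta_0$. Almost surely, $\hat\rho_\lambda$ converges weakly to $\delta_{\theta_0}$.*

*Suppose further that $\theta_0$ is an interior strict winner. Then, almost surely, the maximum likelihood estimator $\hat\theta$ is the unique $\rho$-estimator for all large $n$, and*

$$\mathrm{TV}\Big(\hat\rho_\lambda,\ \mathcal N\big(\hat\theta,\tfrac4\lambda J(\theta_0)^{-1}\big)\Big)\to0,\qquad \mathrm{TV}\big(\hat\rho_\lambda,\pi_{n,\lambda}\big)\to0,$$

*where $\pi_{n,\lambda}\propto\pi(\theta)\prod_ip_\theta(X_i)^{\lambda/(4n)}$ is the tempered posterior.*

The other regime rests on the following consequence of concavity. We write $\nabla_1,\nabla_2$ for the gradients in the two arguments.

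**Lemma 1 (Best competitors).** *Suppose $R^*(\theta)>0$.*

1. *Every $a\in\mathcal A(\theta)$ satisfies $\nabla_1R(\theta,a)\cdot(a-\theta)<0$.*
2. *For distinct $a,b\in\mathcal A(\theta)$, the variable $\varphi(l_a-l_\theta)-\varphi(l_b-l_\theta)$ has positive variance under $P_\star$.*

*Proof.* We have $a\ne\theta$ and

$$(\nabla_1R+\nabla_2R)(\theta,a)\cdot(a-\theta)=\mathbb E\big[\varphi'(l_a-l_\theta)\,(\nabla l_a-\nabla l_\theta)\cdot(a-\theta)\big].$$

The inner product on the right is nonpositive by concavity, and it has negative mean because $J\succ0$. Since $\varphi'>0$, the expectation is negative. Also $\nabla_2R(\theta,a)\cdot(a-\theta)\ge0$, because $a$ maximizes $R(\theta,\cdot)$ on the segment $[\theta,a]$. This proves the first claim.

The variable in the second claim has mean zero. If its variance vanished, then $l_a=l_b$ almost surely. This would give $l_{(a+b)/2}\ge l_a$ almost surely, strictly with positive probability. The midpoint would then be a better competitor than $a$. ∎

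When $v>0$, the function $R^*$ is therefore a maximum of smooth functions whose active gradients never vanish. Any interior minimum is a kink. The posterior is thin across the kink, while sampling noise moves the kink by a much larger amount. The next theorem makes this precise.

**Theorem 2 (The overconfident regime).** *Suppose $v>0$, and let $\hat\rho'_\lambda$ be computed from an independent sample of the same size.*

1. *For every sequence $\epsilon_n\ll n^{-1/2}$,*
$$\sup_{\theta\in\Theta}\mathbb P\big(\hat R^*(\theta)\le\hat v+\epsilon_n\big)\to0.$$
2. *If $\lambda\gg\sqrt n\log n$, the highest-density region $H_n$ of any fixed level $1-\alpha\in(0,1)$ satisfies*
$$\sup_{\theta\in\Theta}\mathbb P(\theta\in H_n)\to0.$$
3. *In probability, $\mathrm{TV}(\hat\rho_\lambda,\hat\rho'_\lambda)\to1$ if $\lambda\gg\sqrt n$, and $\mathrm{TV}(\hat\rho_\lambda,\hat\rho'_\lambda)\to0$ if $\lambda\ll\sqrt n$.*

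Because of the supremum over $\theta$, coverage cannot be restored by redefining the target, even as a function of $n$. Tuning $\tau$ in $\lambda=\tau n$ does not help either. Part 3 identifies $\sqrt n$ as the critical order of the temperature.

**Remark 1 (Other posteriors and contrasts).** The proof of part 2 applies to every density proportional to $\pi e^{-\gamma\lambda F}$, with $\gamma>0$ fixed and $\Lambda_\lambda\le F\le\hat R^*$. This includes the $\rho$-posterior, where $F=\hat R^*$. It also includes the Hellinger T-posterior, where $F(\theta)$ is the Gibbs average of $\hat R(\theta,\cdot)$.

Moreover, Theorem 2 and the first part of Theorem 1 use only that $\varphi$ is odd and $C^1$, with limits $\pm1$ and a bounded positive derivative. No contrast in this class escapes the dichotomy.

The second regime occurs arbitrarily close to the model.

**Corollary 1 (Small contaminations suffice).** *Consider an exponential family $l_\theta=\langle\theta,T\rangle-A(\theta)+\log h$ with $T$ unbounded. Among distributions with $\mathbb E|T|^2<\infty$, the set $\{v>0\}$ is open in total variation. Its closure contains every distribution whose Kullback–Leibler projection is interior. In the Gaussian location model on $\mathbb R^d$, it is open and dense.*

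*Proof.* We have $\|R_P^*-R_Q^*\|_\infty\le2\,\mathrm{TV}(P,Q)$, which gives openness. Let $v(P)=0$, with interior projection $\theta_0$. Choose $x_k$ such that $\varepsilon_k=1/|T(x_k)|\to0$ and $\varepsilon_kT(x_k)$ tends to a unit vector $e$. Put $P_k=(1-\varepsilon_k)P+\varepsilon_k\delta_{x_k}$.

Suppose $v(P_k)=0$ along a subsequence. The corresponding minimizers $\theta_k$ tend to $\theta_0$, since $R_P^*$ is bounded away from zero outside each neighborhood of $\theta_0$ (Lemma 2). Theorem 1 then gives $\nabla A(\theta_k)=\mathbb E_{P_k}T\to\nabla A(\theta_0)+e$, a contradiction. ∎

### 2.1 Application to One-Parameter Models

In dimension one we can describe the posterior at its own scale.

**Theorem 3 (Width and shape).** *Let $d=1$ and $v>0$. Then $\Theta_*$ is a single interior point $\theta_*$, which has best competitors on both sides. There are random centers $\hat m_n\to\theta_*$ and constants $c,C>0$ such that, almost surely, the posterior law of $t=\lambda(\theta-\hat m_n)$ is within $o(1)$ in total variation of a law with density at most $Ce^{-c|t|}$.*

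*Suppose further that $\mathcal A(\theta_*)=\{a_-,a_+\}$, with $a_-<a_+$, and put $g_\pm=|\partial_1R(\theta_*,a_\pm)|$. Then the law of $t$ converges almost surely in total variation to the density proportional to*

$$\frac1{e^{-g_+t}+e^{g_-t}}.$$

*If in addition $\lambda\gg\sqrt n\log n$, then*

$$\sqrt n(\hat m_n-\theta_*)\Rightarrow\mathcal N\left(0,\frac{\operatorname{Var}\big[\varphi(l_{a_+}-l_{\theta_*})-\varphi(l_{a_-}-l_{\theta_*})\big]}{(g_++g_-)^2}\right),$$

*and this variance is positive.*

For $\lambda=\tau n$, the posterior reports an uncertainty of order $1/n$ around a center whose standard error is of order $1/\sqrt n$. In the boundary problems of Bochkina and Green (2014), the singularity has a fixed location. Here its location is random.

### 2.2 Variational Approximation

For a family $\mathcal F\subset\mathcal P(\Theta)$, Khribch and Alquier (2026) define a pointwise and a joint objective:

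$$\mathcal J(\rho)=\mathbb E_{\theta\sim\rho}\sup_{\rho'\in\mathcal F}\Big\{\mathbb E_{\rho'}\hat R(\theta,\cdot)-\tfrac1\lambda\mathrm{KL}(\rho'\|\pi)\Big\}+\tfrac1\lambda\mathrm{KL}(\rho\|\pi),$$

$$\tilde{\mathcal J}(\rho)=\sup_{\rho'\in\mathcal F}\Big\{\mathbb E_{\rho\otimes\rho'}\hat R-\tfrac1\lambda\mathrm{KL}(\rho'\|\pi)\Big\}+\tfrac1\lambda\mathrm{KL}(\rho\|\pi).$$

The first defines the variational $\tilde\rho$-posterior. The second is the saddle-point objective used for computation. Below, a minimizer is any element of $\mathcal F$ within $1/\lambda$ of the infimum.

**Definition 1.** The family $\mathcal F$ is *localizing* if, for each compact $K$, there is a constant $C$ with the following property. For all $a\in K$ and $\lambda\ge2$, some $\rho_{a,\lambda}\in\mathcal F$ satisfies

$$\mathbb E_{\rho_{a,\lambda}}|\theta-a|\le C/\lambda,\qquad\mathrm{KL}(\rho_{a,\lambda}\|\pi)\le C\log\lambda.$$

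A probability $\nu$ on $\Theta$ is an *equilibrium* if $\int R(\theta,a)\,\nu(d\theta)\le0$ for every $a\in\Theta$.

The family $\mathcal P(\Theta)$ is localizing. So are the full and mean-field Gaussian families when $\Theta=\mathbb R^d$ and $\pi$ is Gaussian.

**Theorem 4 (The two objectives).** *Let $\mathcal F$ be localizing.*

1. *Almost surely, $\inf_{\mathcal F}\mathcal J\to v$. If $v>0$ and $\lambda\gg\sqrt n\log n$, the total variation between minimizers of $\mathcal J$ from two independent samples tends to $1$ in probability.*
2. *If $\mathcal F=\mathcal P(\Theta)$, then $\inf\tilde{\mathcal J}=0$ for every dataset. Almost surely, the minimizers of $\tilde{\mathcal J}$ form a tight sequence whose limit points are equilibria. If $v>0$, no limit point is a point mass.*
3. *If $\theta_0$ is a strict winner, minimizers of either objective converge weakly to $\delta_{\theta_0}$ almost surely.*

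**Remark 2 (Concave competitor problems).** The optimization guarantee of Khribch and Alquier (2026, Theorem 6) is proved through concavity of the contrast in the competitor. Suppose that the Kullback–Leibler projection $\theta_0$ exists and that $R(\theta_0,\cdot)$ is concave. Then

$$R(\theta_0,\theta')\le\tfrac14\,\mathbb E\nabla l_{\theta_0}\cdot(\theta'-\theta_0)\le0.$$

Such concavity therefore forces $v=0$, and hence the Bayes limit.

## 3 The Gaussian Location Benchmark

Let $P_\theta=\mathcal N(\theta,I_d)$ and $\Theta=\mathbb R^d$. Define

$$\kappa=\inf_{y>0}\frac{2y^2}{y-\tanh y}\approx7.548.$$

The proofs use only the bounds $4\sqrt3\le\kappa<7.6$.

**Theorem 5 (Sharp transition).**

1. *If $\|\operatorname{Cov}(X)\|_{\mathrm{op}}<\kappa$, then $\mathbb EX$ is a strict winner. The constant $\kappa$ cannot be increased.*

*Now let $d=1$ and $P_\star=(1-\varepsilon)\mathcal N(0,\sigma^2)+\varepsilon\mathcal N(M,\sigma^2)$, with $\sigma\ge0$ fixed. Let $\varepsilon\to0$ and $\sqrt\varepsilon M\to\xi\in[0,\infty]$.*

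2. *If $\xi^2<\kappa$, then $\varepsilon M$ is a strict winner for all small $\varepsilon$.*
3. *If $\kappa<\xi^2<\infty$, then for all small $\varepsilon$ we have $v>0$, and $\theta_*$ has exactly two best competitors. Thus the explicit limits of Theorem 3 apply.*
4. *If $\xi=\infty$, then $v\sim\varepsilon$ and $\theta_*\sim4\sqrt\varepsilon$. Under any equilibrium, the law of $\theta/\sqrt\varepsilon$ converges weakly to the density $a\mapsto a/8$ on $[0,4]$.*

Part 1 also applies to the empirical distribution. Hence the $\rho$-estimator *equals the sample mean* on every dataset whose empirical covariance has norm below $\kappa$, for all $n$ and $d$.

In part 4, the solution of the unrestricted saddle-point problem spreads over $[0,4\sqrt\varepsilon]$, while the $\tilde\rho$-posterior is a spike at the right endpoint. Its bias $4\sqrt\varepsilon$ is much larger than that of the median, which is of order $\varepsilon$. The limiting game is an all-pay auction with quadratic cost, a game whose equilibrium is classical (Baye, Kovenock and de Vries, 1996).

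**Remark 3 (The experiment of Khribch and Alquier).** Their Gaussian experiment has $\sigma=1$, $M=8$, $\varepsilon\le0.1$ and $\lambda=n/2$. The variance is

$$1+64\varepsilon(1-\varepsilon)\le6.76<4\sqrt3.$$

By Theorems 1 and 5, the exact $\tilde\rho$-posterior merges with $\mathcal N(\bar X,8/n)$ and has the full bias $8\varepsilon$ of the sample mean. By Theorem 4, global minimizers of both Gaussian variational objectives also concentrate at $8\varepsilon$. The stability reported there, for $n=200$ and 200 optimizer steps, is therefore not a large-sample property of any of these distributions.

## 4 Conclusion

For smooth concave models at the usual temperatures, the $\tilde\rho$-posterior either has the limit of Bayes' rule or has highest-density regions of vanishing coverage. Its Hellinger risk bounds are unaffected. However, when its limit differs from the Bayes limit, its spread does not measure sampling uncertainty. The quantity $v$ that separates the regimes is consistently estimated by the optimal value of the pointwise variational objective.

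Our results are for fixed $d$ and fixed $P_\star$. We have not determined the local shape when $v>0$ and $d>1$, or when $v=0$ without an interior strict winner. We have also not analyzed the joint objective over restricted families when $v>0$. The normal limit in Theorem 3 suggests that bagging, as in Huggins and Miller (2024), may restore coverage.

## Appendix A: Proofs

### A.1 Technical Preliminaries

A *body* is a compact convex subset of $\Theta$ with nonempty interior. "Eventually" means almost surely for all large $n$. Neighborhoods are relative to $\Theta$, and the positive constants $c,C$ do not depend on $n$.

We use three facts on each body $K$. The first two follow from the uniform law of large numbers for continuous parametric classes with integrable envelope, and from the Donsker property of classes with a square-integrable Lipschitz constant (van der Vaart, 1998, Examples 19.7 and 19.8). The third follows from $0<\varphi'\le1/4$ and the law of large numbers.

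- **(F1)** Almost surely, $\hat R$ and its gradient converge uniformly on $K^2$ to $R$ and its gradient. The same holds for empirical log-likelihood ratios and their first two derivatives.
- **(F2)** The process $\sqrt n(\hat R-R)$ converges weakly in $C(K^2)$ to a centered Gaussian process with the covariance of the summands.
- **(F3)** Eventually, $\hat R(\cdot,\theta')$ is $C$-Lipschitz on $K$ for all $\theta'\in\Theta$. By antisymmetry, the same holds with the arguments exchanged.

**Lemma 2 (Localization).**

1. *For each compact $K$ and $\eta>0$, there is a body $K'\supset K$ such that $R\le-1+\eta$, and eventually $\hat R\le-1+\eta$, on $K\times(\Theta\setminus K')$.*
2. *The function $R^*$ is continuous, $v<1$, and the sets $\mathcal A(\theta)$ and $\Theta_*$ are nonempty and compact. On each compact set, $\hat R^*\to R^*$ uniformly almost surely, and eventually*
$$0\le\hat R^*-\Lambda_\lambda\le C\log\lambda/\lambda.\tag{A.1}$$
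3. *For each neighborhood $N$ of $\Theta_*$, there is $c>0$ such that, outside $N$, we have $R^*\ge v+3c$ and eventually $\Lambda_\lambda\ge v+3c$ and $\hat\rho_\lambda\le e^{-c\lambda}\pi$. Also $\hat v\to v$ almost surely.*

*Proof.* For part 1, take $K'=\Theta$ if $\Theta$ is compact. Otherwise $\sup_{\theta\in K,|\theta'|>r}\varphi(l_{\theta'}-l_\theta)$ decreases pointwise to $-1$ as $r\to\infty$. Apply bounded convergence and the law of large numbers.

Since $R(\theta,\theta)=0$, part 1 with $\eta=1/2$ restricts the suprema defining $R^*$ and $\hat R^*$ on $K$ to $K'$. This gives continuity, attainment, $R^*<1$ and uniform convergence. Fix a body $K_0$. By part 1 and antisymmetry, there is a body $K_1$ such that, eventually,

$$\min(R,\hat R)\ge(1+v)/2\quad\text{on }(\Theta\setminus K_1)\times K_0.\tag{A.2}$$

Hence $\Theta_*$ is nonempty and compact.

To obtain (A.1), shrink $K'$ by the factor $1/\lambda$ toward a maximizer of $\hat R(\theta,\cdot)$. The resulting set has prior mass at least $c\lambda^{-d}$. On it, $\hat R(\theta,\cdot)\ge\hat R^*(\theta)-C/\lambda$ by (F3).

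The lower bounds in part 3 follow from (A.2) outside $K_1$, and from compactness and uniform convergence inside $K_1$. They imply $\hat v\to v$. Finally, $\Lambda_\lambda\le\hat R^*\le v+c$ eventually on a fixed neighborhood of a point of $\Theta_*$. The normalizing constant of $\hat\rho_\lambda$ is therefore eventually at least $e^{-\lambda(v+2c)}$. ∎

### A.2 Proof of Theorem 1

Let $\theta_0\in\Theta_*$. Since $v=0$, the function $R(\theta_0,\cdot)$ is maximized at $\theta_0$, where its gradient is $\frac14\mathbb E\nabla l_{\theta_0}$. Thus $\mathbb E\nabla l_{\theta_0}\cdot(\theta-\theta_0)\le0$ on $\Theta$. By strict concavity, $\theta_0$ is the unique Kullback–Leibler projection. Lemma 2 gives weak convergence.

Now let $\theta_0$ be an interior strict winner, and fix a closed ball $B_0\subset\Theta$ centered at $\theta_0$. By concavity and (F1), $\hat\theta$ eventually exists, is unique, and tends to $\theta_0$. Put

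$$D_n(\theta)=\frac1{4n}\sum_i(l_{\hat\theta}-l_\theta)(X_i).$$

Eventually $2c|\theta-\hat\theta|^2\le D_n(\theta)\le C|\theta-\hat\theta|^2$ on $B_0$.

Let $m=\sup_{B_0}|\nabla l_\theta|$. The bound $|\varphi(u)-u/4|\le u^2\min(|u|,1)$ gives, on $B_0^2$,

$$|\hat R(\theta,\theta')-D_n(\theta)+D_n(\theta')|\le|\theta-\theta'|^2\,\omega_n(|\theta-\theta'|),$$

where $\omega_n(s)=n^{-1}\sum_im(X_i)^2\min(s\,m(X_i),1)$. This function is nondecreasing, and $\lim_{s\downarrow0}\lim_n\omega_n(s)=0$ almost surely.

Write $\theta=\hat\theta+t/\sqrt\lambda$, $\theta'=\hat\theta+t'/\sqrt\lambda$ and $J=J(\theta_0)$. For a small enough open ball $B$ centered at $\theta_0$, we obtain eventually

$$c|t|^2-C|t'|^2\le\lambda\hat R(\theta,\theta')\le C|t|^2-c|t'|^2\quad\text{on }B^2.\tag{A.3}$$

For fixed $t,t'$, we also obtain $\lambda\hat R(\theta,\theta')\to(t^\top Jt-t'^\top Jt')/8$.

Since $\theta_0$ is a strict winner, Lemma 2 and (F1) give a neighborhood $B_1$ of $\theta_0$ and $\eta>0$ such that eventually $\hat R\le-\eta$ on $B_1\times(\Theta\setminus B)$. With (A.3), this shows that $\hat R(\hat\theta,\theta')<0$ for all $\theta'\ne\hat\theta$. Thus $\hat\theta$ is the unique $\rho$-estimator. Dominated convergence also gives

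$$S_n(t):=\lambda^{d/2}e^{\lambda\Lambda_\lambda(\theta)}\to\pi(\theta_0)\,e^{t^\top Jt/8}\int e^{-t'^\top Jt'/8}\,dt'.$$

Integrating over $|t'|\le1$ only, (A.3) yields $S_n(t)\ge c'e^{c|t|^2}$ for $\theta\in B$. The posterior density of $t$ is proportional to $\pi(\theta)/S_n(t)$, and the mass outside $B$ vanishes. A second use of dominated convergence gives convergence to $\mathcal N(0,4J^{-1})$ in total variation.

The density $\pi_{n,\lambda}\propto\pi e^{-\lambda D_n}$ has the same limit. Indeed, $\lambda D_n\to t^\top Jt/8$, the quadratic lower bound holds on $B$, and concavity keeps $D_n$ bounded away from zero outside $B$. ∎

### A.3 Proof of Theorem 2

The main step shows that, at any deterministic point, a very short move is likely to decrease the criterion at a linear rate.

**Proposition 1 (Descent).** *Suppose $v>0$, and let $K$ be compact. There are a finite set $\mathcal Z\subset\Theta$ and $c>0$ with the following property. Let $0<s_n\ll n^{-1/2}$. Take either $F_n=\hat R^*$, or $F_n=\Lambda_\lambda$ with $\lambda s_n\to\infty$. Then the random set*

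$$C_n=\big\{\theta\in K:\ F_n(\theta+s_n(z-\theta))>F_n(\theta)-cs_n\ \text{ for all }z\in\mathcal Z\big\}$$

*satisfies $\sup_\theta\mathbb P(\theta\in C_n)\to0$.*

*Proof.* Apply Lemma 2(1) with $\eta=1/2$ to the closed unit neighborhood of $K$, obtaining a body $K'$. The set of pairs $(\bar\theta,a)$ with $\bar\theta\in K$ and $a\in\mathcal A(\bar\theta)$ is compact. By Lemma 1 and uniform continuity, there are $c,r>0$ such that

$$\nabla_1R(\vartheta,u)\cdot(z-\theta)\le-3c\tag{A.4}$$

whenever, for one such pair, $\vartheta,\theta\in K'$ are within $2r$ of $\bar\theta$ and $u,z\in K'$ are within $2r$ of $a$. Let $\mathcal Z\subset K'$ be a finite $r$-net of $K'$.

By compactness, it suffices to prove $\mathbb P(\theta_n\in C_n)\to0$ along deterministic sequences $\theta_n\to\bar\theta\in K$.

*Step 1: covering the best competitors.* By (F2), $G_n=\sqrt n(\hat R-R)(\theta_n,\cdot)$ converges weakly in $C(K')$ to a centered Gaussian process $G$. Its covariance is that of the variables $\varphi(l_u-l_{\bar\theta})$. By Lemma 1(2) and compactness, there is $\sigma_0>0$ such that

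$$\operatorname{sd}(G(a)-G(b))\ge\sigma_0\quad\text{for }a,b\in\mathcal A(\bar\theta)\text{ with }|a-b|\ge r.$$

Choose $r_1\le r$ such that $\operatorname{sd}(G(u)-G(u'))\le\sigma_0/4$ whenever $|u-u'|\le r_1$. Cover $\mathcal A(\bar\theta)$ by the sets $U_j=\{u\in K':|u-a_j|<r_1\}$, with $a_1,\dots,a_N\in\mathcal A(\bar\theta)$. Put $U_0=\Theta\setminus\bigcup_{j\ge1}U_j$. Define $F_{n,j}$ like $F_n$, with the supremum or integral restricted to $U_j$.

*Step 2: distant competitors do not tie.* We claim that, for $|a_j-a_k|\ge r$ and every fixed $D>0$,

$$\mathbb P\big(|F_{n,j}(\theta_n)-F_{n,k}(\theta_n)|\le Ds_n\big)\to0.\tag{A.5}$$

The argument adapts the proof that a Gaussian process has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6).

Substituting $\hat R(\theta_n,\cdot)=R(\theta_n,\cdot)+G_n/\sqrt n$, write $\sqrt nF_{n,j}(\theta_n)=\Phi_{n,j}(G_n)$. In both cases, the deterministic functional $\Phi_{n,j}$ satisfies

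$$\inf_{U_j}g\le\Phi_{n,j}(f+g)-\Phi_{n,j}(f)\le\sup_{U_j}g.\tag{A.6}$$

Let $Z$ be $G(a_j)-G(a_k)$ divided by its standard deviation, and let $h(u)=\operatorname{Cov}(G(u),Z)$. Then $G-Zh$ is independent of $Z$. We have $h(a_j)-h(a_k)\ge\sigma_0$, so the choice of $r_1$ gives $\inf_{U_j}h-\sup_{U_k}h\ge\sigma_0/2$.

Put $\Delta_n=\Phi_{n,j}-\Phi_{n,k}$. By (A.6), conditionally on $G-Zh$, the quantity $\Delta_n(G)$ increases in $Z$ with slope at least $\sigma_0/2$. Hence $\mathbb P(|\Delta_n(G)|\le\eta)\le2\eta/\sigma_0$ for all $n$ and $\eta>0$.

The functionals $\Delta_n$ are $2$-Lipschitz, and weak convergence is uniform over test functions with a common bound and Lipschitz constant. Therefore

$$\limsup_n\mathbb P(|\Delta_n(G_n)|\le\eta)\le\sup_n\mathbb P(|\Delta_n(G)|\le2\eta)\le4\eta/\sigma_0.$$

Since $\sqrt n\,s_n\to0$, this proves (A.5).

*Step 3: moving toward the leading competitor.* Let $j\ge1$ maximize $F_{n,j}(\theta_n)$, and call the maximum $\bar F$. Then $\bar F\le F_n(\theta_n)$ and $\bar F\to R^*(\bar\theta)$. Choose $z\in\mathcal Z$ within $r$ of $a_j$, and put $\vartheta_n=\theta_n+s_n(z-\theta_n)$. With probability tending to one,

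$$F_{n,k}(\vartheta_n)\le\bar F-2cs_n\qquad(0\le k\le N).$$

To verify this, we distinguish three cases.

- If $|a_k-a_j|<r$, then (A.4) and (F1) give $\hat R(\vartheta_n,u)\le\hat R(\theta_n,u)-2cs_n$ throughout $U_k$.
- If $|a_k-a_j|\ge r$, then (A.5) and a union bound over pairs give $F_{n,k}(\theta_n)\le\bar F-Ds_n$. By (F3), the move adds at most $Cs_n$. Take $D=C+2c$.
- If $k=0$, then $\sup_{U_0}\hat R(\vartheta_n,\cdot)$ eventually stays a fixed distance below $R^*(\bar\theta)$.

For $F_n=\hat R^*$, take the maximum over $k$. For $F_n=\Lambda_\lambda$, adding the integrals costs at most $\log(N+1)/\lambda=o(s_n)$. In both cases $F_n(\vartheta_n)\le F_n(\theta_n)-cs_n$. ∎

We now prove the theorem. Fix a body $K$ containing a neighborhood of $\Theta_*$.

*Part 1.* Apply Proposition 1 to $\hat R^*$, with $\epsilon_n\ll s_n\ll n^{-1/2}$. For large $n$, every $\theta\in K$ with $\hat R^*(\theta)\le\hat v+\epsilon_n$ belongs to $C_n$. By Lemma 2(3), eventually no point outside $K$ satisfies this inequality.

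*Part 2.* Shrink $K$ by the factor $1/\lambda$ toward a minimizer of $\hat R^*$. Since $\Lambda_\lambda\le\hat R^*$, the normalizing constant is eventually at least $c\lambda^{-d}e^{-\lambda\hat v}$. With (A.1), this gives

$$\hat\rho_\lambda(\theta)\le C\lambda^Ce^{-\lambda(\hat R^*(\theta)-\hat v)}\qquad(\theta\in K).$$

Let $q_0=\alpha/(2\operatorname{vol}K)$. The set $\{\hat\rho_\lambda\ge q_0\}$ has mass at least $1-\alpha/2-o(1)$, so it eventually contains $H_n$. It is eventually contained in $K$, by Lemma 2(3). Hence

$$H_n\subset\{\hat R^*\le\hat v+C\log\lambda/\lambda\}.$$

Since $\log\lambda/\lambda\ll n^{-1/2}$, part 1 applies.

*Part 3.* Suppose $\lambda\gg\sqrt n$. Apply Proposition 1 to $\Lambda_\lambda$, with $1/\lambda\ll s_n\ll n^{-1/2}$. For $\theta\in K\setminus C_n$,

$$\hat\rho_\lambda(\theta)\le Ce^{-c\lambda s_n}\sum_{z\in\mathcal Z}\hat\rho_\lambda\big(\theta+s_n(z-\theta)\big).$$

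Integration gives $\hat\rho_\lambda(K\setminus C_n)\le C|\mathcal Z|(1-s_n)^{-d}e^{-c\lambda s_n}\to0$. Thus $\hat\rho_\lambda(C_n)\to1$. By independence,

$$\mathbb E\,\hat\rho'_\lambda(C_n)\le\sup_\theta\mathbb P(\theta\in C_n)\to0,\tag{A.7}$$

so the total variation tends to $1$.

Suppose instead that $\lambda\ll\sqrt n$. Uniformly on $K$, competitors outside $K'$ contribute a vanishing fraction of $e^{\lambda\Lambda_\lambda}$. On $K\times K'$, (F2) gives $\lambda\|\hat R-R\|_\infty\to0$ in probability for each sample. The ratio of the two unnormalized densities therefore tends to $1$ uniformly on $K$. Both posteriors concentrate on $K$, which completes the proof. ∎

### A.4 Proof of Theorem 3

*Uniqueness.* Define the continuous nonnegative functions

$$R_+(\theta)=\sup_{\theta'\ge\theta}R(\theta,\theta'),\qquad R_-(\theta)=\sup_{\theta'\le\theta}R(\theta,\theta').$$

For $\theta_1<\theta_2$ and $\delta>0$ with $\theta_2+\delta\in\Theta$, concavity gives $l_{\theta_1+\delta}-l_{\theta_1}\ge l_{\theta_2+\delta}-l_{\theta_2}$, strictly with positive probability. Thus $R_+$ is nonincreasing, and strictly decreasing where it is positive. Symmetrically, $R_-$ is nondecreasing, and strictly increasing where it is positive.

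At a minimizer $\theta_*$ of $R^*=\max(R_+,R_-)$, both functions equal $v$, since otherwise a small move would decrease their maximum. Hence $\theta_*$ is unique and interior, and it has best competitors on both sides.

*Width.* Let $V_+$ and $V_-$ be small closed neighborhoods of the best competitors to the right and to the left of $\theta_*$. Put

$$f_\pm(\theta)=\frac1\lambda\log\int_{V_\pm}e^{\lambda\hat R(\theta,u)}\pi(du).$$

The derivative $f'_\pm$ is a Gibbs average of $\partial_1\hat R$ over $V_\pm$. By Lemmas 1 and 2, there is a fixed interval $I$ around $\theta_*$ on which, eventually and uniformly,

$$-C\le f_+'\le-c,\qquad c\le f_-'\le C,\qquad e^{\lambda\Lambda_\lambda}=(1+o(1))\big(e^{\lambda f_+}+e^{\lambda f_-}\big).$$

Since $f_\pm(\theta_*)\to v$, the two functions eventually cross at a unique point $\hat m_n\in I$, and $\hat m_n\to\theta_*$. On $I$, the posterior density of $t$ is proportional to

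$$\frac{(1+o(1))\,\pi(\hat m_n+t/\lambda)}{\sum_\pm\exp\big\{\lambda\big[f_\pm(\hat m_n+t/\lambda)-f_\pm(\hat m_n)\big]\big\}}.$$

The denominator lies between $e^{c|t|}$ and $2e^{C|t|}$, and the mass outside $I$ vanishes. This proves the first assertion.

*Shape.* Suppose that there are exactly two best competitors, and take $V_\pm$ to be intervals. Along any sequence $\theta_n\to\theta_*$, the Gibbs measure on $V_\pm$ concentrates at $a_\pm$, by (F1). Hence $f'_\pm(\theta_n)\to\mp g_\pm$. Dominated convergence gives the limiting density.

*Center.* Let $\hat a_\pm$ maximize $\hat R(\theta_*,\cdot)$ on $V_\pm$, so that $\hat a_\pm\to a_\pm$. With $G_n=\sqrt n(\hat R-R)(\theta_*,\cdot)$, (F2) gives

$$0\le\hat R(\theta_*,\hat a_\pm)-\hat R(\theta_*,a_\pm)\le n^{-1/2}\big(G_n(\hat a_\pm)-G_n(a_\pm)\big)=o_{\mathbb P}(n^{-1/2}).$$

For $\lambda\gg\sqrt n\log n$, the argument for (A.1) then yields $f_\pm(\theta_*)=\hat R(\theta_*,a_\pm)+o_{\mathbb P}(n^{-1/2})$. By the mean value theorem,

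$$(g_++g_-+o(1))(\hat m_n-\theta_*)=\hat R(\theta_*,a_+)-\hat R(\theta_*,a_-)+o_{\mathbb P}(n^{-1/2}).$$

The central limit theorem and Lemma 1(2) finish the proof. ∎

### A.5 Proof of Theorem 4

Fix a compact set $K$. By (F3) and boundedness, eventually $|\hat R(\theta,\theta')-\hat R(\theta,a)|\le C|\theta'-a|$ for all $a\in K$ and $\theta,\theta'\in\Theta$. Put $r_\lambda=C\log\lambda/\lambda$, with $C$ large. Using $\rho_{a,\lambda}$ first as a competitor and then as a target, we obtain for $a\in K$

$$\mathcal J(\rho)\ge\mathbb E_\rho\sup_{b\in K}\hat R(\cdot,b)-r_\lambda,\qquad\tilde{\mathcal J}(\rho)\ge\mathbb E_\rho\hat R(\cdot,a)-r_\lambda,\tag{A.8}$$

$$\tilde{\mathcal J}(\rho_{a,\lambda})\le\mathcal J(\rho_{a,\lambda})\le\hat R^*(a)+r_\lambda.\tag{A.9}$$

*Part 1.* By (A.2) and Lemma 2(1), we can choose $K$ so that it eventually contains the minimizers of $\hat R^*$ and

$$\sup_{b\in K}\hat R(\theta,b)\ge W_n(\theta):=\min\{\hat R^*(\theta),(1+v)/2\}\ge\hat v\qquad(\theta\in\Theta).$$

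Then $|\inf\mathcal J-\hat v|\le r_\lambda$, and every minimizer $\rho$ satisfies $\mathbb E_\rho(W_n-\hat v)\le3r_\lambda$.

For the second assertion, choose $r_\lambda\ll\epsilon_n\ll n^{-1/2}$. By Markov's inequality, $\rho\{\hat R^*\le\hat v+\epsilon_n\}\to1$. Apply Theorem 2(1) and argue as in (A.7).

*Part 2.* On the weakly compact convex set $\mathcal C=\{\rho:\mathrm{KL}(\rho\|\pi)\le2\lambda\}$, consider

$$\mathcal L(\rho,\rho')=\mathbb E_{\rho\otimes\rho'}\hat R+\tfrac1\lambda\mathrm{KL}(\rho\|\pi)-\tfrac1\lambda\mathrm{KL}(\rho'\|\pi).$$

This function is convex and lower semicontinuous in $\rho$, and concave and upper semicontinuous in $\rho'$. By Sion's (1958) theorem, its min-max and max-min values agree. They equal $0$ because $\mathcal L(\rho,\rho)=0$. Competitors outside $\mathcal C$ do worse than $\pi$, and the choice $\rho'=\rho$ gives $\tilde{\mathcal J}(\rho)\ge0$ whenever $\mathrm{KL}(\rho\|\pi)<\infty$. Hence $\inf\tilde{\mathcal J}=0$.

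Let $\rho_n$ be any sequence with $\limsup\tilde{\mathcal J}(\rho_n)\le0$, and let $\nu$ be a limit point on the compact space $\Theta\cup\{\infty\}$. By Lemma 2(1), $R(\cdot,a)$ extends continuously with $R(\infty,a)=1$, and $\hat R(\cdot,a)\to R(\cdot,a)$ uniformly. Thus (A.8) gives $\int R(\theta,a)\,\nu(d\theta)\le0$ for every $a\in\Theta$.

This excludes $\nu(\{\infty\})=1$. Integrating in $a$ against $\nu|_\Theta$ and using antisymmetry gives $\nu(\{\infty\})\nu(\Theta)\le0$. So $\nu(\Theta)=1$, which proves tightness and the equilibrium property. A point mass $\delta_\theta$ is an equilibrium only if $R^*(\theta)=0$.

*Part 3.* We have $\tilde{\mathcal J}\le\mathcal J$. By (A.9) with $a=\theta_0$, minimizers of either objective satisfy $\limsup\tilde{\mathcal J}(\rho_n)\le0$. The preceding argument, which holds for every localizing family, shows that their limit points are equilibria. Since $R(\theta,\theta_0)>0$ for $\theta\ne\theta_0$, the only equilibrium is $\delta_{\theta_0}$. ∎

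### A.6 Proof of Theorem 5

Put $k=\kappa/2$. Taking $y=1.6$ in the definition gives $k<3.8$. The inequality $y\coth y\le1+y^2/3$ gives

$$y-\tanh y\le\frac{y^3}{3+y^2}\le\frac{y^2}{2\sqrt3},$$

so $\kappa\ge4\sqrt3$.

**Lemma 3.** *If $z$ is square integrable and $\mathbb E\tanh z\ge0$, then $\operatorname{Var}z\ge-k\,\mathbb Ez$.*

*Proof.* Subtracting a nonnegative constant from $z$, we may assume $\mathbb E\tanh z=0$. Every centered law is a mixture of centered laws on at most two points (Kallenberg, 2002, Lemma 14.4). We apply this to $\tanh z$. Under mixing, the variance is concave and the mean is linear, so it suffices to treat each component.

The case $z=0$ is trivial. Otherwise $z$ takes the values $-y<0$ and $w>0$, with probabilities proportional to $\tanh w$ and $\tanh y$ respectively. The claim becomes

$$(y+w)^2\ge k(\tanh w+\tanh y)(y\coth y-w\coth w).$$

Put $\beta=k(y\coth y-1)$. Since $\tanh w\le w$ and $w\coth w\ge1$, it is enough to show that

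$$w^2+(2y-\beta)w+y^2-\beta\tanh y\ge0.$$

The constant term is nonnegative by the definition of $k$. Note that $\tanh1.9>0.95$. If $y\le1.9$, then $\beta\le y^2\coth y\le2y$, so all coefficients are nonnegative. If $y\ge1.9$, the discriminant equals $\beta(y-\tanh y)(k\coth y-4)$, which is negative. ∎

*Part 1.* With $m=\mathbb EX$, we have $R(m,m+\delta)=\mathbb E\tanh z$ for

$$z=\delta\cdot(X-m)/4-|\delta|^2/8.$$

For $\delta\neq0$, we have $\operatorname{Var}z<\kappa|\delta|^2/16=-k\,\mathbb Ez$. Lemma 3 gives $R(m,m+\delta)<0$. Sharpness follows from part 3 with $\sigma=0$, where the variance tends to $\xi^2$. For $d>1$, place that example on a coordinate axis.

*Rescaling.* Let $H(q,s)=\mathbb E\tanh(q+sZ)$, with $Z$ standard normal. This function is odd and increasing in $q$, and $|H|\le|q|$. The ratio $H/q$ extends smoothly and equals $1$ at the origin. A Taylor expansion of $\partial_qH$ in $s$ gives $|H(q,s)-\tanh q|\le Cs^2|q|$.

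With $\delta=\theta'-\theta$, $q=(\theta^2-\theta'^2)/8$ and $s=\sigma\delta/4$, we have

$$R(\theta,\theta')=(1-\varepsilon)H(q,s)+\varepsilon H(q+M\delta/4,s).\tag{A.10}$$

Under the uncontaminated law, $0$ is a strict winner. Hence, by Lemma 2(1), for each $\delta_0>0$ there is $c>0$ such that

$$R(\theta,\theta')\le-c\quad\text{if }|\theta|\le c,\ |\theta'|\ge\delta_0,\ \varepsilon\le c.\tag{A.11}$$

Put $r_\varepsilon(a,b)=R(a\sqrt\varepsilon,b\sqrt\varepsilon)/\varepsilon$. Then

$$r_\varepsilon(a,b)\to-\infty\quad\text{as }\varepsilon\to0\text{ and }|b|\to\infty,\text{ with }a\text{ bounded}.\tag{A.12}$$

This follows from (A.10) when $b\sqrt\varepsilon\to0$, and from (A.11) when $b\sqrt\varepsilon$ stays away from zero. For $\xi<\infty$, (A.10) also shows that $r_\varepsilon$ converges locally uniformly, with all derivatives, to

$$r(a,b)=\frac{a^2-b^2}8+\tanh\frac{\xi(b-a)}4.$$

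*Part 2.* Here $m=\varepsilon M\to0$. Let $W$ be Bernoulli$(\varepsilon)$ and $y=\delta(MW-m)/4-\delta^2/8$, so that $R(m,m+\delta)=\mathbb EH(y,s)$. Since $\tanh y\le y+y^2/k$ for all real $y$,

$$R(m,m+\delta)\le-\frac{\delta^2}8\Big(1-\frac{\varepsilon M^2}\kappa\Big)+C|\delta|^3\qquad(|\delta|\le1).$$

For small $\varepsilon$, this is negative on a fixed punctured neighborhood of $0$. The remaining competitors are covered by (A.11).

*Part 3.* Since $\xi^2>\kappa$, some $y>0$ satisfies

$$r(\xi,\xi-4y/\xi)=y-\tanh y-2y^2/\xi^2>0.$$

Thus $R^*(\varepsilon M)>0$ for small $\varepsilon$, and Theorem 1 implies $v>0$.

We have $R(\theta_*,0)\le v\le R^*(0)\le\varepsilon$. By (A.12) and antisymmetry, $a_\varepsilon=\theta_*/\sqrt\varepsilon$ is bounded. By (A.12) again, so are the rescaled best competitors.

Suppose there were three best competitors along a sequence with $a_\varepsilon\to a$. Then $\partial_br_\varepsilon(a_\varepsilon,\cdot)$ would have five zeros in a bounded interval. By Rolle's theorem and the convergence of derivatives, $\partial_br(a,\cdot)$ would have at least five zeros, counted with multiplicity. These are the zeros on $(0,\infty)$ of

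$$f(b)=\log(b/\xi)+2\log\cosh\big(\xi(b-a)/4\big).$$

The derivative $f'(b)=1/b-(\xi/2)\tanh(\xi(a-b)/4)$ is positive for $b\ge a$, and $f'''>0$ on $(0,a)$. So $f'$ has at most two zeros and $f$ has at most three, counted with multiplicity. This is a contradiction. Theorem 3 supplies one best competitor on each side.

*Part 4.* Now $r_\varepsilon(a,b)\to(a^2-b^2)/8+\operatorname{sign}(b-a)$, locally uniformly off the diagonal. On bounded sets and for small $\varepsilon$, the second term of (A.10) has the sign of $b-a$. Together with (A.12), this gives, for $a>0$,

$$R_+(a\sqrt\varepsilon)/\varepsilon\to1,\qquad R_-(a\sqrt\varepsilon)/\varepsilon\to(a^2/8-1)_+.$$

By the monotonicity proved in Section A.4, $v$ lies between $R_+(\theta)$ and $R_-(\theta)$ for every $\theta$. Taking $a=4$ gives $v\sim\varepsilon$. The function $R_+-R_-$ is nonincreasing and vanishes at $\theta_*$. Its rescaled limit changes sign at $a=4$, so $\theta_*\sim4\sqrt\varepsilon$.

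Finally, let $\nu$ be a limit point on $[-\infty,\infty]$ of the laws of $\theta/\sqrt\varepsilon$ under equilibria. Write $F$ for its distribution function and $m_2$ for its second moment. We have $r_\varepsilon(a,b)\ge-1-b^2/8$. Fatou's lemma and (A.12) show that $m_2<\infty$ and that, at each continuity point $b$ of $F$,

$$\frac{m_2-b^2}8+2F(b)-1\le0.$$

Put $c=1/2-m_2/16$, so that $F(b)\le c+b^2/16$. Letting $b\to0$ gives $c\ge0$. Then

$$8-16c=m_2\ge\int_0^{4\sqrt{1-c}}2b\Big(1-c-\frac{b^2}{16}\Big)db=8(1-c)^2.$$

This forces $c=0$ and equality throughout. Therefore $F(b)=b^2/16$ on $[0,4]$. ∎
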